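# Set-based Value Operators without Discounting: Limit Periodicity in Non-stationary Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies value iteration for finite state Markov decision processes (MDPs) whose parameters vary arbitrarily in a compact set. For contracting operators, Li, Adjé, Garoche and Açıkmeşe proved that the sets of attainable value vectors converge to a unique fixed point set. We remove the contraction hypothesis. Our class contains all of their operators, as well as the undiscounted Bellman and Shapley operators with bounded iterates and costs of one sign. For this class, we prove that set-based value iteration is asymptotically *limit periodic*: it converges along every sequence of times that tends to infinity and is eventually constant modulo each integer. This is best possible, since a four-state MDP with two cost scenarios converges along no other sequence of times tending to infinity. We also show that the iteration converges to one set from every initial set exactly when the fixed point set is unique. For Bellman operators, this convergence is always geometric. With costs of one sign and $S$ states, it can be tested on periodic parameter sequences of period at most $\binom{S}{\lfloor S/2\rfloor}$, and this bound is sharp.

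## 1 Introduction

When the costs and transition probabilities of an MDP change at every step, value iteration need not converge. Li, Adjé, Garoche and Açıkmeşe [1] recover convergence by tracking the set of all value vectors attainable after $k$ steps. Their main theorem [1, Sec. 3] concerns compact families of order-preserving $\alpha$-contractions. It states that the induced operator on compact sets is a contraction, so its iterates converge to a unique fixed point set.

The contraction comes from the discount factor. Total fuel, time to a target and probability of failure are not discounted, and their operators are only nonexpansive.

**Example 1 (Waiting for the wind).** In states 1 and 2, a balloon travels along one of two opposite legs, and it finishes the leg with probability $1/2$ per step. Under wind $m\in\{0,1\}$, a step costs $m/2$ on the first leg and $(1-m)/2$ on the second. In states 3 and 4, the balloon is moored at the start of the respective leg and may wait or depart for free. The Bellman operator is
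$$f(V,m)=\Big(\tfrac{m+V_1}{2},\ \tfrac{1-m+V_2}{2},\ \min\{V_3,V_1\},\ \min\{V_4,V_2\}\Big).\tag{1}$$

With fixed parameters, bounded undiscounted value iteration always approaches a finite cycle [2,3]. We will see that the sets generated by (1) approach no cycle. What replaces the fixed point theorem of [1] when there is no discount? In this paper, we show that the finite cycle is replaced by addition of $1$ in the profinite integers.

**Contributions.** For a class of nonexpansive operators containing all those of [1], we prove that set-based value iteration is asymptotically limit periodic (Theorem 1). No mixing, termination, convexity or rectangularity is assumed. The main tool is a closing lemma, which produces periodic trajectories near recurrent ones. We show that the conclusion cannot be strengthened (Theorem 2) and that the sign condition cannot be dropped (Example 2). We then give necessary and sufficient conditions for convergence to a single fixed point set (Theorem 1), for forgetting the initial vector (Theorem 3), and for geometric convergence of the Bellman iteration (Theorem 4).

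**Related research.** The set-based operator is the Hutchinson operator of an iterated function system [4]. Existing extensions of the convergence theorem keep some form of contraction. Arbieto, Junqueira and Santiago [5] assume that all infinite compositions shrink the space to a point. Matias and Díaz [6] assume that one does, and then prove that a unique fixed point set is a global attractor. Theorem 1(3) is an analogue of their result without that assumption. Invariant sets at the boundary of contractivity are studied in [7]. For compact sets of stochastic matrices, Hartfiel [8] proves Hausdorff convergence when long products are scrambling.

For a single operator, asymptotic periodicity is due to Schweitzer and Federgruen [2] in the case of MDPs. See Lemmens and Scheutzow [3] for sup-norm nonexpansive maps. We are not aware of an earlier limit theorem of the kind in Theorem 1(2) for families of nonlinear operators.

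Several of our arguments adapt known ideas. Convex comparison functions are a standard tool for products of stochastic matrices [9]. Theorem 2 uses the rigidity of orbits of the doubling map that stay in a semicircle [10]. Theorem 3 is a nonlinear counterpart of Wolfowitz's theorem [11]. In Theorem 4, the concavity estimate follows Du [12], and the antichain argument and its tightness follow the linear theory of [13,14].

**Notation.** We write $[S]=\{1,\dots,S\}$, $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the infinity norm, and $\mathcal B_R=[-R,R]^S$. Vectors are ordered coordinate-wise, and scalar functions act on them coordinate-wise. The simplex is $\Delta_S$, and $\Sigma_S=\{p\ge0:\mathbf 1^\top p\le1\}$. The nonempty compact subsets of $\mathbb R^S$ form $\mathcal K(\mathbb R^S)$. The point-to-set distance is $d$ and the Hausdorff distance is $d_{\mathcal K}$.

## 2 Undiscounted non-stationary MDP

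**MDP parameters.** There are $S$ states and $A$ actions. Action $a$ at state $s$ has cost $C_{sa}\in\mathbb R$ and transition vector $p_{sa}\in\Sigma_S$. The missing mass is the probability of termination, and a discount factor can be absorbed into $p_{sa}$. The parameter $m=(C,P)$ ranges over a compact set $\mathcal M$.

**MDP operators.** The Bellman operator is
$$f_s(V,m)=\min_{a\in[A]}\{C_{sa}+p_{sa}^\top V\}.$$
A policy evaluation operator is the Bellman operator of an MDP with one action, so it needs no separate treatment. In a zero-sum stochastic game, $a$ is a pair of actions. The Shapley operator then replaces the minimum by the value of the matrix game with entries $C_{sa}+p_{sa}^\top V$.

### 2.1 Value operators

**Definition 1 (Nonexpansive value operator).** Let $\mathcal M$ be a nonempty compact metric space. A *nonexpansive value operator* is a continuous map $h:\mathbb R^S\times\mathcal M\to\mathbb R^S$ such that each $h(\cdot,m)$ is order preserving and $1$-Lipschitz.

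Throughout, $h$ denotes such an operator. Bellman and Shapley operators are examples, as are the value operators of [1].

A *trajectory* is a finite or infinite sequence with $V^{t+1}=h(V^t,m^t)$ and $m^t\in\mathcal M$. For a *word* $w=(m^0,\dots,m^{k-1})$ of length $|w|=k$, let $h_w$ be the resulting map $V^0\mapsto V^k$. For $\delta\ge0$, nonexpansiveness gives
$$h_w(V-\delta\mathbf 1)\ge h_w(V)-\delta\mathbf 1,\qquad h_w(V+\delta\mathbf 1)\le h_w(V)+\delta\mathbf 1.\tag{2}$$
A *periodic value* is a fixed point of some $h_w$ with $|w|\ge1$. We call $h$ *bounded* if $\sup_w\|h_w(0)\|<\infty$.

**Lemma 1 (Fixed points).** An order-preserving nonexpansive map on $\mathbb R^S$ with a bounded orbit has a fixed point.

This is standard; see App. A for a proof. The next definition expresses, in terms of $h$ alone, that the costs have one sign after a change of origin.

**Definition 2 (One-signed operator).** The operator $h$ is *one-signed* if for every bounded $\mathcal B\subset\mathbb R^S$ there are $U\in\mathbb R^S$ and $\sigma\in\{-1,1\}$ with the following property. For all $X,Y\in\mathcal B$, $m\in\mathcal M$ and $s\in[S]$, there are $p\in\Sigma_S$ and $c\in\mathbb R$ such that $\sigma c\ge0$ and
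$$h_s(X,m)-U_s\ge c+p^\top(X-U),\qquad h_s(Y,m)-U_s\le c+p^\top(Y-U).\tag{3}$$

**Lemma 2 (Examples).** The following operators are one-signed.

1. Every $h$ whose maps $h(\cdot,m)$ are $\alpha$-contractions for a common $\alpha<1$. Such an $h$ is also bounded.
2. Bellman and Shapley operators for which some $U\in\mathbb R^S$ and $\sigma\in\{-1,1\}$ satisfy
$$\sigma\,(C_{sa}+p_{sa}^\top U-U_s)\ge0\quad\text{for all }s,\ a\text{ and }(C,P)\in\mathcal M.\tag{4}$$
With $U=0$, this covers nonnegative costs and nonpositive costs.
3. Bounded Bellman operators with arbitrary costs, provided that for each $V$ a single $m\in\mathcal M$ minimizes all coordinates of $f(V,m)$.

See App. B for the proof. The proviso in item 3 is one half of the containment condition of [1]. It holds whenever $\mathcal M$ is $s$-rectangular.

## 3 Set-based value operators

**Definition 3 (Set-based value operator [1]).** For $\mathcal V\in\mathcal K(\mathbb R^S)$, let
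$$H(\mathcal V)=\{h(V,m):V\in\mathcal V,\ m\in\mathcal M\}.$$
We write $F$ for $H$ when $h=f$. A *fixed point set* is a $\mathcal V\in\mathcal K(\mathbb R^S)$ with $H(\mathcal V)=\mathcal V$. *Set-based value iteration* is the sequence $\mathcal V^{k+1}=H(\mathcal V^k)$ with $\mathcal V^0\in\mathcal K(\mathbb R^S)$.

Since $h$ is continuous, $H$ preserves compactness. Comparing $h(V,m)$ with $h(V',m)$ shows that $H$ is nonexpansive for $d_{\mathcal K}$. If $\mathcal E\in\mathcal K(\mathbb R^S)$ and $H(\mathcal E)\subseteq\mathcal E$, then the sets $H^k(\mathcal E)$ decrease. They therefore converge to a fixed point set contained in $\mathcal E$.

### 3.1 A closing lemma

Suppose that a trajectory nearly returns to its starting point after a word $w$. If we repeat $w$, the errors may accumulate, because nothing contracts them. We show that for a one-signed operator, a suitable return can be repeated forever.

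**Lemma 3 (Closing lemma).** Let $h$ be one-signed. If a compact set $\mathcal E$ contains a trajectory $(V^t)_{t\in\mathbb Z}$, then some point of $\mathcal E$ is a limit of periodic values.

**Proof.** Apply Definition 2 to $\mathcal B=\{W:d(W,\mathcal E)\le1\}$, and translate coordinates so that $U=0$. Choose $R$ with $\mathcal E\subseteq\mathcal B_R$. Call a number $\xi$ a *level* of $V$ if $\xi=0$ or $\xi=V_j$ for some $j$.

*Step 1: two perturbations of the identity.* Let $q(r)=1-e^{-\sigma r}$. This function is strictly concave, $q(0)=0$, and $\sigma q$ is strictly increasing. Take $p\in\Sigma_S$, $\sigma c\ge0$ and $b=c+p^\top V$. Jensen's inequality, with the missing mass of $p$ placed at $0$, gives
$$q(b)\ge q(p^\top V)\ge p^\top q(V).\tag{5}$$
If both inequalities are equalities, then $c=0$ and $V_j=b$ whenever $p_j>0$. In that case either $b=0$, or some $j$ has $p_j>0$ and $V_j=b$.

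Fix $\delta\in(0,1)$, put $\eta=\delta e^{-R}$, and define
$$\phi(r)=r-\eta q(r),\qquad\psi(r)=r+\eta q(r).$$
Both functions move points of $[-R,R]$ by at most $\delta$. Moreover, $\phi$ is strictly increasing on $[-R,\infty)$, and $\psi$ is strictly increasing on $(-\infty,R]$.

*Step 2: the perturbations along a trajectory.* Consider any trajectory in $\mathcal E$ indexed by $\mathbb Z$. For $n\ge0$ and $w=(m^{t-n},\dots,m^{t-1})$, put
$$\Phi^{t,n}=h_w(\phi(V^{t-n})),\qquad\Psi^{t,n}=h_w(\psi(V^{t-n})).$$
These vectors are within $\delta$ of $V^t$, so they lie in $\mathcal B$. We claim that
$$\Phi^{t,n}\ge\phi(V^t),\qquad\Psi^{t,n}\le\psi(V^t),\tag{6}$$
and that if either inequality is tight in coordinate $s$, then $V^t_s$ is a level of each of $V^{t-n},\dots,V^t$.

We use induction on $n$. The case $n=0$ is trivial. For $n\ge1$, let $D=\Phi^{t-1,n-1}-\phi(V^{t-1})\ge0$. Apply (3) with $X=\Phi^{t-1,n-1}$, $Y=V^{t-1}$ and $m=m^{t-1}$. Then $b=c+p^\top V^{t-1}$ satisfies $b\ge V^t_s$, and
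$$\Phi^{t,n}_s-\phi(V^t_s)\ \ge\ \big[\phi(b)-\phi(V^t_s)\big]+\eta\big[q(b)-p^\top q(V^{t-1})\big]+p^\top D.$$
For the second inequality, let $D=\psi(V^{t-1})-\Psi^{t-1,n-1}\ge0$, and apply (3) with $X=V^{t-1}$ and $Y=\Psi^{t-1,n-1}$. Now $b=c+p^\top V^{t-1}$ satisfies $b\le V^t_s$, and
$$\psi(V^t_s)-\Psi^{t,n}_s\ \ge\ \big[\psi(V^t_s)-\psi(b)\big]+\eta\big[q(b)-p^\top q(V^{t-1})\big]+p^\top D.$$
In each display the three terms on the right are nonnegative, which proves (6).

If the left side vanishes, so do all three terms. Then $b=V^t_s$. By Step 1, either $b=0$, or some $j$ has $p_j>0$ and $V^{t-1}_j=b$. In the first case, $b$ is a level of every vector. In the second, $D_j=0$ and the induction hypothesis applies to coordinate $j$. This proves the claim.

By order preservation and the case $n=1$ of (6), $\Phi^{t,n}$ is nondecreasing in $n$ and $\Psi^{t,n}$ is nonincreasing in $n$.

*Step 3: choice of the trajectory.* The trajectories $(V^t,m^t)_{t\in\mathbb Z}$ in $\mathcal E$ form a nonempty compact shift-invariant subset of $(\mathcal E\times\mathcal M)^{\mathbb Z}$. By Zorn's lemma, it contains a minimal nonempty compact shift-invariant set $\Omega$. The cluster points of the backward shifts of any element of $\Omega$ form another such set, so they are all of $\Omega$.

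Let $\Lambda$ be the finite set of numbers that are levels of $V^0$ on every trajectory in $\Omega$. Having $\xi$ as a level is a closed condition. Hence, if $\xi$ is a level of $V^{-t}$ for all $t\ge0$ on one trajectory in $\Omega$, then $\xi\in\Lambda$.

Fix a trajectory in $\Omega$ for which $Z=\{s:V^0_s\in\Lambda\}$ has the fewest elements. This choice does not depend on $\delta$. Take $t_i\to\infty$ with $V^{-t_i}\to V^0$. For large $i$, we have $V^{-t_i}_s\notin\Lambda$ for all $s\notin Z$. By the minimality of $|Z|$, this forces $V^{-t_i}_s\in\Lambda$ for all $s\in Z$. Since $\Lambda$ is finite,
$$V^{-t_i}_s=V^0_s\quad\text{for all }s\in Z\text{ and all large }i.\tag{7}$$

*Step 4: closing.* For $s\notin Z$, the number $V^0_s$ fails to be a level of some $V^{-t}$. By Step 2, there is $\kappa>0$ such that, for all $s\notin Z$ and all large $n$,
$$\Phi^{0,n}_s\ge\phi(V^0_s)+\kappa,\qquad\Psi^{0,n}_s\le\psi(V^0_s)-\kappa.\tag{8}$$
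Take $i$ large, and let $W=V^{-t_i}$ and $w=(m^{-t_i},\dots,m^{-1})$. Then $\|W-V^0\|\le\delta$, and
$$h_w(\phi(W))\ge\phi(W),\qquad h_w(\psi(W))\le\psi(W).$$
On $Z$, these inequalities follow from (6) and (7). Outside $Z$, they follow from (8) and $V^{-t_i}\to V^0$.

The box $\{X:\phi(W)-\delta\mathbf 1\le X\le\psi(W)+\delta\mathbf 1\}$ contains $W$ and lies within $2\delta$ of it. By (2) and order preservation, $h_w$ maps this box into itself. Brouwer's theorem gives a periodic value within $3\delta$ of $V^0$. Since $\delta$ is arbitrary, the lemma follows. ∎

### 3.2 The limit theorem

**Definition 4 (Residue-stable sequence).** A sequence of positive integers $k_n\to\infty$ is *residue-stable* if, for every integer $N\ge1$, the residue of $k_n$ modulo $N$ is eventually constant.

An example is $k_n=n!+r$. The profinite integers $\widehat{\mathbb Z}$ are the completion of $\mathbb Z$ under the distance $\inf\{1/n: n!\text{ divides }k-l\}$. They form a compact group homeomorphic to the Cantor set. A sequence $k_n\to\infty$ is residue-stable exactly when it converges in $\widehat{\mathbb Z}$, and every element of $\widehat{\mathbb Z}$ is such a limit.

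**Theorem 1.** Let $h$ be a nonexpansive value operator.

1. $H$ has a fixed point set if and only if $h$ is bounded.
2. Let $h$ be bounded and one-signed, and let $\mathcal V^0\in\mathcal K(\mathbb R^S)$. Then $\mathcal V^{k_n}$ converges for every residue-stable sequence $(k_n)$. There is a continuous map $\theta\mapsto\mathcal L_\theta$ from $\widehat{\mathbb Z}$ to $\mathcal K(\mathbb R^S)$ such that
$$H(\mathcal L_\theta)=\mathcal L_{\theta+1},\qquad\lim_{k\to\infty}d_{\mathcal K}(\mathcal V^k,\mathcal L_k)=0.\tag{9}$$
The union of the sets $\mathcal L_\theta$ is a fixed point set.
3. The sequence $\mathcal V^k$ converges to the same set for every $\mathcal V^0$ if and only if $H$ has exactly one fixed point set.

**Proof.** If $h$ is bounded, the closure $\mathcal R$ of $\bigcup_k\mathcal V^k$ is compact and satisfies $H(\mathcal R)\subseteq\mathcal R$. It therefore contains a fixed point set. Conversely, if $V$ lies in a fixed point set, then $\|h_w(0)\|\le\|V\|+\|h_w(V)\|$ is bounded in $w$. This proves statement 1.

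For statement 2, let $(k_n)$ be residue-stable. The nonempty compact subsets of $\mathcal R$ form a compact space. It suffices to show that every point $W$ of a subsequential limit of $\mathcal V^{k_n}$ satisfies $d(W,\mathcal V^{k_n})\to0$, because any two subsequential limits then contain each other.

Choose $W_n\in\mathcal V^{k_n}$ with $W_n\to W$ along an infinite index set $\mathcal I$. For $n\in\mathcal I$, let $\tau_n$ be a trajectory with $k_n$ steps from $\mathcal V^0$ to $W_n$. Let $\mathcal E\subseteq\mathcal R$ be the compact set of points all of whose neighborhoods meet $\tau_n$ for infinitely many $n$. Centering each $\tau_n$ at its middle and extracting a diagonal subsequence gives a trajectory in $\mathcal E$ indexed by $\mathbb Z$.

Let $\varepsilon>0$. By Lemma 3, there is a periodic value $Y=h_v(Y)$ with $d(Y,\mathcal E)<\varepsilon$. Hence infinitely many $\tau_n$ contain a point $X$ with $\|X-Y\|<\varepsilon$. Fix such an $n$, large enough that $\|W_n-W\|\le\varepsilon$ and $k_l\equiv k_n\pmod{|v|}$ for all $l\ge n$.

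Write $W_n=h_u(X)$, where $u$ is the part of the word of $\tau_n$ that follows $X$. For every $j\ge0$, the point $h_v^j(X)$ is within $\varepsilon$ of $Y$. Therefore
$$h_u(h_v^j(X))\in\mathcal V^{k_n+j|v|},\qquad\|h_u(h_v^j(X))-W_n\|\le2\varepsilon.$$
Thus $d(W,\mathcal V^{k_l})\le3\varepsilon$ for all large $l$, and $\mathcal V^{k_n}$ converges.

Define $\mathcal L_\theta=\lim\mathcal V^{k_n}$ for a residue-stable sequence $k_n\to\theta$. Interleaving two such sequences shows that the limit depends only on $\theta$. Continuity of $H$ gives $H(\mathcal L_\theta)=\mathcal L_{\theta+1}$.

To prove continuity in $\theta$, let $\theta_i\to\theta$. Choose integers $k_i\ge i$ within $1/i$ of $\theta_i$ in $\widehat{\mathbb Z}$, with $d_{\mathcal K}(\mathcal V^{k_i},\mathcal L_{\theta_i})\le1/i$. Then $k_i\to\theta$, so $\mathcal L_{\theta_i}\to\mathcal L_\theta$.

Every sequence of times tending to infinity has a residue-stable subsequence, along which $\mathcal V^k$ and $\mathcal L_k$ have the same limit. This proves (9). The union of the $\mathcal L_\theta$ is compact by continuity, and $H$ maps it onto itself.

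In statement 3, necessity follows from the continuity of $H$. For sufficiency, let $\mathcal V^\star$ be the only fixed point set. Each set $\mathcal N=\{W:d(W,\mathcal V^\star)\le r\}$ satisfies $H(\mathcal N)\subseteq\mathcal N$, so $H^k(\mathcal N)\to\mathcal V^\star$. Taking $\mathcal N\supseteq\mathcal V^0$ gives
$$\max_{V\in\mathcal V^k}d(V,\mathcal V^\star)\to0.$$

For the other half of the Hausdorff distance, use Lemma 1 to choose a fixed point $Y$ of some $h(\cdot,m)$. The sets $H^k(\{Y\})$ increase and are uniformly bounded. They converge to a fixed point set, which must be $\mathcal V^\star$. In particular $Y\in\mathcal V^\star\subseteq\mathcal R$. Given $\varepsilon>0$, some $\mathcal V^j$ therefore contains a point within $\varepsilon$ of $Y$. Every point of $H^k(\{Y\})$ is then within $\varepsilon$ of $\mathcal V^{j+k}$. Hence $\limsup_k\max_{W\in\mathcal V^\star}d(W,\mathcal V^k)\le\varepsilon$. ∎

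**Remark 1.** By (9) and uniform continuity, each accuracy has its own period. For every $\varepsilon>0$ there is $N$ such that $d_{\mathcal K}(\mathcal V^k,\mathcal V^l)\le\varepsilon$ for all large $k\equiv l\pmod N$. The proof uses compactness and gives no bound on $N$.

## 4 Sharpness of the limit theorem

Residue-stable sequences are the only ones for which convergence can be guaranteed.

**Theorem 2.** The Bellman operator (1) is bounded and has nonnegative costs. Let $\mathcal V^0=\{\frac12\mathbf 1\}$ and $k_n\to\infty$. Then $\mathcal V^{k_n}$ converges if and only if $(k_n)$ is residue-stable. Consequently, the sets $\mathcal L_\theta$ are pairwise distinct, and none is periodic under $F$.

**Proof.** The operator maps $[0,1]^4$ into itself, so it is bounded. Sufficiency follows from Theorem 1.

For necessity, write $x^t=V^t_1$ along a trajectory from $\frac12\mathbf 1$. Then $V^t_2=1-x^t$. For $k\ge1$,
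$$V^k_3=\min_{t<k}x^t,\qquad1-V^k_4=\max_{t<k}x^t.\tag{10}$$

Fix $N\ge2$. Let $(X^k)$ be the trajectory obtained by repeating the word made of $N-1$ zeros followed by a one. Its first coordinate satisfies
$$x^{(i+1)N}=\tfrac12+2^{-N}x^{iN},\qquad x^{iN+r}=2^{-r}x^{iN}\quad(0\le r<N).$$
Thus $x^{iN}$ increases to $x^\star=\frac12+\frac1{2^{N+1}-2}$, and all $x^t$ lie in $I=[2^{-N},x^\star]$. Since $2^{N+1}-2>2^N$, this interval is shorter than $1/2$. Choose an open interval $J\supset I$ that is also shorter than $1/2$, and let
$$\mathcal O=\{V:\ V_1,\ V_3,\ 1-V_4\in J\}.$$
The set $\mathcal O$ is open, and the points $X^k$ stay in a compact subset of it.

By (10), a trajectory from $\frac12\mathbf 1$ is in $\mathcal O$ at time $k$ only if $x^0,\dots,x^k\in J$. The two possible successors of $x^t$ differ by $1/2$, so at most one of them lies in $J$. Therefore
$$\mathcal V^k\cap\mathcal O=\{X^k\}\quad\text{for all }k.$$

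Suppose that $\mathcal V^{k_n}$ converges. A cluster point $X$ of $(X^{k_n})$ belongs to the limit set and to $\mathcal O$. Some sequence of points of $\mathcal V^{k_n}$ converges to $X$. These points eventually lie in $\mathcal O$, so they eventually equal $X^{k_n}$. Thus $X^{k_n}$ converges.

Along $k\equiv r\pmod N$, the coordinate $X^k_1$ tends to $2^{-r}x^\star$, and these $N$ limits are distinct. Hence $k_n$ is eventually constant modulo $N$. Since $N$ was arbitrary, $(k_n)$ is residue-stable.

If $\mathcal L_\theta=\mathcal L_{\theta'}$, interleaving sequences that tend to $\theta$ and $\theta'$ now gives $\theta=\theta'$. In particular, $F^N(\mathcal L_\theta)=\mathcal L_{\theta+N}\ne\mathcal L_\theta$ for all $N\ge1$. ∎

The sign condition is also needed, even for Bellman operators.

**Example 2 (Costs of both signs).** Let $\mathbb T=\mathbb R/\mathbb Z$, with distance $|\beta-\beta'|$. By Assouad's theorem [15], $\mathbb T$ with the distance $|\beta-\beta'|^{1/2}$ has a bi-Lipschitz embedding in a Euclidean space. Rescaling it into a simplex gives, for some $S$ and $\kappa>0$, a continuous map $\mu:\mathbb T\to\Delta_S$ with
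$$\|\mu(\beta)-\mu(\beta')\|_2^2\ge\kappa|\beta-\beta'|.$$
Define $z(\beta)=\|\mu(\beta)\|_2^2\,\mathbf 1-2\mu(\beta)$ and $\ell_\beta(V)=\|\mu(\beta)\|_2^2+\mu(\beta)^\top V$. Then $z(\beta)\in[-2,1]^S$ and $\ell_\beta(z(\beta'))=\|\mu(\beta)-\mu(\beta')\|_2^2$.

Fix an irrational number $\omega$, and consider the two-action Bellman operator
$$f_s(V,\beta)=\min\{2,\ z_s(\beta)+\ell_{\beta-\omega}(V)\},\qquad\beta\in\mathbb T.$$
Start from $\mathcal V^0=\{z(0)\}$, put $\beta_0=0$, and apply any parameters $\beta_1,\beta_2,\dots$. Induction and the triangle inequality give
$$z(\beta_k)+\min\{1,\kappa|\beta_k-k\omega|\}\,\mathbf 1\ \le\ V^k\ \le\ 2\cdot\mathbf 1.$$
So $f$ is bounded, and $\ell_0\ge\min\{1,\kappa|k\omega|\}$ on $\mathcal V^k$. The choice $\beta_t=t\omega$ shows that $z(k\omega)\in\mathcal V^k$.

Choose positive multiples $k_n$ of $n!$ such that, in $\mathbb T$, $k_n\omega\to0$ for even $n$ and $k_n\omega\to1/2$ for odd $n$. The minimum of $\ell_0$ over $\mathcal V^{k_n}$ tends to $0$ for even $n$ and has a positive lower limit for odd $n$. Hence $\mathcal V^{k_n}$ does not converge, although $(k_n)$ is residue-stable.

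## 5 Revisiting the unique fixed point set

We now determine when the conclusions of [1] hold without contraction.

### 5.1 Non-stationary value iteration

Under contraction, non-stationary value iteration forgets its initial vector. For one-signed operators, this property is decided by periodic parameter sequences.

**Theorem 3.** Let $h$ be bounded and one-signed. The following are equivalent.

1. Every $h_w$ with $|w|\ge1$ has exactly one fixed point.
2. For all $X,Y\in\mathbb R^S$, $\max_{|w|=k}\|h_w(X)-h_w(Y)\|\to0$ as $k\to\infty$.

In this case $H$ has a unique fixed point set $\mathcal V^\star$. It is the closure of the set of periodic values, and $\mathcal V^k\to\mathcal V^\star$ for every $\mathcal V^0$.

**Proof.** Each $h_w$ has a fixed point by Lemma 1, and statement 2 makes it unique.

Suppose that statement 2 fails. By nonexpansiveness, there are $\delta>0$ and arbitrarily long words along which the trajectories of $X$ and $Y$ stay at least $\delta$ apart. These trajectories lie in a common box $\mathcal B_R$. The operator $(V,V',m)\mapsto(h(V,m),h(V',m))$ on $\mathbb R^{2S}$ is one-signed: duplicate $U$ and pad $p$ with zeros. By a diagonal argument, it has a trajectory indexed by $\mathbb Z$ in the compact set
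$$\{(V,V')\in\mathcal B_R\times\mathcal B_R:\ \|V-V'\|\ge\delta\}.$$
Lemma 3 gives a periodic value $(V,V')$ with $V\ne V'$, so statement 1 fails.

Assume now that both statements hold. By nonexpansiveness, the convergence in statement 2 is uniform on compact sets. Any two fixed point sets therefore coincide, and Theorem 1 gives $\mathcal V^k\to\mathcal V^\star$.

A periodic value $Y$ lies in $H^k(\{Y\})$ for infinitely many $k$, so $Y\in\mathcal V^\star$. Conversely, each $V\in\mathcal V^\star$ equals $h_w(X)$ with $X\in\mathcal V^\star$ and $|w|$ arbitrarily large. The fixed point of $h_w$ also lies in $\mathcal V^\star$, so its distance to $V$ tends to $0$ as $|w|\to\infty$. ∎

**Remark 2.** By Lemma 2(1), Theorem 3 applies to every value operator of [1] with compact $\mathcal M$, and statement 1 holds for these operators. This recovers the existence, uniqueness and convergence assertions of [1, Sec. 3].

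### 5.2 Convergence rate and a periodic test

For Bellman operators, uniqueness alone forces a geometric rate. Boundedness is not assumed in the next theorem. Let $N_S=\binom S{\lfloor S/2\rfloor}$.

**Theorem 4.** For the Bellman operator $f$, the following are equivalent.

1. $F$ has exactly one fixed point set.
2. $F^L(\mathcal B_R)$ lies in the interior of $\mathcal B_R$ for some $L\ge1$ and $R>0$.
3. There are $\mathcal V^\star\in\mathcal K(\mathbb R^S)$ and $\rho<1$ such that $d_{\mathcal K}(\mathcal V^k,\mathcal V^\star)=O(\rho^k)$ for every $\mathcal V^0$.

Under the sign condition (4), they are also equivalent to the following.

4. Every $f_w$ with $1\le|w|\le N_S$ has exactly one fixed point.

For no $S$ can the bound $N_S$ be lowered.

**Proof.** Theorem 1(3) shows that 3 implies 1. It also shows that 1 implies 2: choose $R$ so that the fixed point set lies in the interior of $\mathcal B_R$.

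*2 implies 3 and 4.* Choose $\delta\in(0,R)$ with $F^L(\mathcal B_R)\subseteq\mathcal B_{R-\delta}$. By nonexpansiveness, $F^L(\mathcal B_r)\subseteq\mathcal B_{r-\delta}$ for all $r\ge R$. Thus $f$ is bounded, and iterating $F^L$ carries every bounded set into $\mathcal B_R$.

For $|w|=L$, the map $G(u)=f_w(u-R\mathbf 1)+R\mathbf 1$ is concave and order preserving. It sends $[0,2R]^S$ into $[\delta,2R]^S$. If $u,u'\in[0,2R]^S$ and $u'\ge\lambda u$ with $\lambda\in[0,1]$, then
$$G(u')\ge\lambda G(u)+(1-\lambda)\delta\mathbf 1\ge\lambda'G(u),\qquad1-\lambda'=(1-\lambda)\Big(1-\frac\delta{2R}\Big).$$
Start with $\lambda=0$, and apply this estimate in both orders. After any $n$ blocks of length $L$, two points of $\mathcal B_R$ are at distance at most $2R(1-\frac\delta{2R})^n$. With $\rho=(1-\frac\delta{2R})^{1/L}$, we obtain for each $r$ a constant $K_r$ such that
$$\|f_w(X)-f_w(Y)\|\le K_r\,\rho^{|w|}\quad\text{for all }X,Y\in\mathcal B_r\text{ and all }w.\tag{11}$$
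A fixed point set $\mathcal V^\star$ exists by Theorem 1(1). Applying (11) to points of $\mathcal V^0$ and $\mathcal V^\star$ proves 3. By (11) and Lemma 1, $f_w$ has exactly one fixed point for every nonempty word $w$, which proves 4.

*4 implies 1 under the sign condition.* Both statements are invariant under translation. We may therefore assume that $U=0$, so that all costs have the same sign, and prove statement 2 in these coordinates.

Say that action $a$ at state $s$ *leads into* $I\subseteq[S]$ if $p_{sa}$ gives $I$ mass one. Define two directed graphs on the nonempty subsets of $[S]$.

- In $\Gamma^+$, there is an edge $I\to I'$ if, under some $m$, every action at every $s\in I'$ leads into $I$.
- In $\Gamma^-$, there is an edge $I\to I'$ if, under some $m$, every $s\in I'$ has an action of nonpositive cost that leads into $I$.

Suppose that one of the graphs has a cycle, and take a shortest one, $I_0\to\dots\to I_l=I_0$. If $I_i\subseteq I_j$ with $i\not\equiv j\pmod l$, then $I_{j-1}\to I_i$ is an edge that closes a shorter cycle. So the vertices of the cycle form an antichain. By Sperner's theorem, an antichain of subsets of $[S]$ has at most $N_S$ members. Hence $l\le N_S$.

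Let $w$ be the word that realizes the cycle, and let $Y$ be the fixed point of $f_w$. By (2), the iterates of $Y-\mathbf 1$ under $f_w$ increase to a fixed point $Y'\le Y$. For a cycle in $\Gamma^+$, all these iterates agree with $Y-\mathbf 1$ on $I_0$. For a cycle in $\Gamma^-$, their maximum over $I_0$ never exceeds $\max_{s\in I_0}Y_s-1$. In both cases $Y'\ne Y$, contrary to 4. So neither graph has a cycle, and neither has a walk of length $L=2^S$.

Fix a word $w$ of length $L$ and a state $s$. By dynamic programming,
$$f_w(t\mathbf 1)_s=\min_\pi\{c_\pi+(1-\kappa_\pi)t\},\qquad t\in\mathbb R.$$
Here $\pi$ ranges over the finitely many deterministic Markov policies of the $L$-step problem started at $s$, which meets the letters of $w$ in reverse order. The number $c_\pi$ is the expected cost, and $\kappa_\pi$ is the probability of termination.

If every $\kappa_\pi$ were zero, the sets of states reachable in $L,L-1,\dots,0$ steps would form a walk in $\Gamma^+$. So some $\kappa_\pi$ is positive, and $f_w(t\mathbf 1)_s<t$ for large $t$.

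Suppose next that some $\pi$ has $\kappa_\pi=0$ and $c_\pi\le0$. Since the costs have one sign, every action that $\pi$ uses with positive probability has nonpositive cost. The supports of its state distributions, in reverse order, would then form a walk of length $L$ in $\Gamma^-$. So each $\pi$ has $\kappa_\pi>0$ or $c_\pi>0$, and $f_w(-t\mathbf 1)_s>-t$ for large $t$.

These strict inequalities are open conditions on $w$, and by (2) they persist as $t$ increases. Since $\mathcal M^L$ is compact, a single value $t=R$ works for all $w$ and $s$. Order preservation gives statement 2.

*Sharpness.* Let $I_1,\dots,I_{N_S}$ be the subsets of $[S]$ of size $\lceil S/2\rceil$, indexed cyclically. Take one action and zero costs. Under parameter $i$, each state in $I_{i+1}$ moves to a uniformly chosen state of $I_i$, and all other states terminate.

The word $(1,\dots,N_S)$ fixes both $0$ and the indicator vector of $I_1$. Thus (11) fails, and so do statements 1–3. If $j\not\equiv i+1$, then $f_{(i,j)}$ is a contraction, because it averages over $I_j$ a vector supported on $I_{i+1}\ne I_j$. Every word shorter than $N_S$ contains such a pair when it is repeated, so it has $0$ as its only fixed point. ∎

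## 6 Conclusion

We extended the set-based fixed point theorem of [1] from contractions to bounded one-signed operators, which include undiscounted MDPs and stochastic games. Set-based value iteration for these operators converges along every residue-stable sequence of times, and two cost scenarios on four states show that no other sequence can be added. Uniqueness of the fixed point set restores convergence of the whole sequence, at a geometric rate for Bellman operators. Quantitative bounds on the approximate periods of Remark 1 remain open.

## References

[1] S. H. Q. Li, A. Adjé, P.-L. Garoche, B. Açıkmeşe. Set-based value operators for non-stationary and uncertain Markov decision processes. arXiv:2207.07271.

[2] P. J. Schweitzer, A. Federgruen. The asymptotic behavior of undiscounted value iteration in Markov decision problems. *Math. Oper. Res.* 2, 1977.

[3] B. Lemmens, M. Scheutzow. On the dynamics of sup-norm non-expansive maps. *Ergodic Theory Dynam. Systems* 25, 2005.

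[4] J. E. Hutchinson. Fractals and self similarity. *Indiana Univ. Math. J.* 30, 1981.

[5] A. Arbieto, A. Junqueira, B. Santiago. On weakly hyperbolic iterated functions systems. arXiv:1211.1738.

[6] E. Matias, L. J. Díaz. Non-hyperbolic iterated function systems: attractors and stationary measures. arXiv:1605.02752.

[7] K. Leśniak, N. Snigireva, F. Strobin, A. Vince. Transition phenomena for the attractor of an iterated function system. arXiv:2205.01185.

[8] D. J. Hartfiel. *Markov Set-Chains*. Lecture Notes in Mathematics 1695, Springer, 1998.

[9] B. Touri, A. Nedić. Product of random stochastic matrices. *IEEE Trans. Automat. Control* 59, 2014.

[10] S. Bullett, P. Sentenac. Ordered orbits of the shift, square roots, and the devil's staircase. *Math. Proc. Cambridge Philos. Soc.* 115, 1994.

[11] J. Wolfowitz. Products of indecomposable, aperiodic, stochastic matrices. *Proc. Amer. Math. Soc.* 14, 1963.

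[12] Y. Du. Fixed points of increasing operators in ordered Banach spaces and applications. *Appl. Anal.* 38, 1990.

[13] J. C. Lagarias, Y. Wang. The finiteness conjecture for the generalized spectral radius of a set of matrices. *Linear Algebra Appl.* 214, 1995.

[14] P.-Y. Chevalier, J. M. Hendrickx, R. M. Jungers. Tight bounds for deciding convergence of consensus systems. arXiv:1601.04975.

[15] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

## A Proof of Lemma 1

Let $g$ be the map and $(X^k)$ a bounded orbit. The coordinate-wise infima $Y^n=\inf_{k\ge n}X^k$ increase to a vector $Y$, and order preservation gives $g(Y^n)\le Y^{n+1}$. Hence $g(Y)\le Y$, so the orbit of $Y$ is nonincreasing. By nonexpansiveness, this orbit is also bounded. Its limit is a fixed point. ∎

## B Proof of Lemma 2

1. Given $X,Y\in\mathcal B$, let $j$ maximize $Y_j-X_j$ and put $\delta=\max\{0,Y_j-X_j\}$. Let $p$ be $\alpha$ times the $j$th unit vector if $\delta>0$, and let $p=0$ otherwise. Since $Y\le X+\delta\mathbf 1$,
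$$h_s(Y,m)\le h_s(X,m)+\alpha\delta=h_s(X,m)+p^\top(Y-X).$$
Thus (3) holds with $c=h_s(X,m)-U_s-p^\top(X-U)$. For $U=-t\mathbf 1$ with $t\ge0$, we have $c\ge h_s(X,m)-p^\top X+(1-\alpha)t$. This is nonnegative for a sufficiently large $t$ that depends only on $h$ and $\mathcal B$. Boundedness follows from $\|h_w(0)\|\le\max_m\|h(0,m)\|/(1-\alpha)$.

2. Let the minimizer play an action that is optimal at $X$. In a game, this action may be mixed, and the maximizer plays a best response to it at $Y$. Let $\bar C$ and $p$ be the resulting expected cost and transition vector. Then
$$h_s(X,m)\ge\bar C+p^\top X,\qquad h_s(Y,m)\le\bar C+p^\top Y.$$
So (3) holds with $c=\bar C+p^\top U-U_s$, and $\sigma c\ge0$ by (4).

3. The map $\underline f_s(V)=\min_mf_s(V,m)$ is order preserving and nonexpansive. By hypothesis, its orbits are trajectories of $f$, so they are bounded. Lemma 1 gives $U=\underline f(U)$. Then $U_s\le C_{sa}+p_{sa}^\top U$ for all $s$, $a$ and $m$, which is (4) with $\sigma=1$. ∎
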